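# The Row Norms that Inherit Sparse Recovery from a Single Measurement Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lai and Liu proved that joint sparse recovery with the Euclidean row norm is decided by the scalar null space property. We determine which row norms inherit the scalar guarantees. The scalar $\ell_2$ null space property, with a sufficiently small fixed constant, implies recovery with rows in a Banach space $X$ for all matrices and sparsities if and only if $X$ has cotype 2 and the Gordon–Lewis property. We then settle two basic norms outside this class under a restricted isometry condition of order $2k$ with a small fixed constant. For the nuclear norm on large matrices, the guaranteed sparsity is exactly of order $k^{2/3}$. For the atomic norm of line spectra it is $k$, although the $\ell_2$ null space property guarantees no more than order $\sqrt k$.

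## 1 Introduction

In the multiple measurement vector problem, one observes $r$ vectors with a common small support through one real $m\times N$ matrix $A$. The unknown has $N$ rows in $\mathbb R^r$, and a recovery program needs a norm for these rows. When the rows are functions, matrices or spectra, the natural norm is often not Euclidean. We therefore let the rows lie in a nonzero real Banach space $X$.

For $\mathbf x\in X^N$ put $\|\mathbf x\|_p=(\sum_j\|x_j\|^p)^{1/p}$. The matrix $A$ acts on $X^N$ by the usual formula. For $0<p\le1$ consider

$$\text{minimize}_{\mathbf x\in X^N}\ \{\|\mathbf x\|_p^p:\ A\mathbf x=\mathbf b\}.\tag{1}$$

We say that $\mathbf x$ is *recovered* if it is the unique minimizer for $\mathbf b=A\mathbf x$. Unless $p$ is mentioned, $p=1$. We write $\sigma_s(\mathbf x)$ for the $\|\cdot\|_1$ distance from $\mathbf x$ to the vectors with at most $s$ nonzero rows.

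The following criterion is in [2] for $p=1$. Its proof, as given in [14], uses only the subadditivity of $\|\cdot\|^p$.

**Theorem 1.1** *All vectors supported in $S$ are recovered by (1) if and only if $\|\mathbf z_S\|_p<\|\mathbf z_{S^c}\|_p$ for every nonzero $\mathbf z\in X^N$ with $A\mathbf z=0$.*

This criterion depends on $X$, whereas sensing matrices are designed and analyzed for $X=\mathbb R$. Extending a result of Foucart and Gribonval [8], Lai and Liu [14] removed the dependence for Euclidean rows.

**Theorem 1.2** *Let $X=\ell_2^r$ and $0<p\le1$. Then (1) recovers all vectors supported in $S$ if and only if it does so for $X=\mathbb R$.*

For which other row norms does the scalar theory carry over? Hilbert-valued recovery at the scalar sampling rate is used for parametric differential equations in [6]. For general Banach spaces, the transfer argument of Adcock, Brugiapaglia, Dexter and Moraga [1] requires a number of samples quadratic in the sparsity.

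We take the standard scalar hypothesis. The matrix $A$ has the *$\ell_2$ null space property* $\mathrm{NSP}(s,\rho)$ if

$$\|\mathbf f_S\|_2\le\frac{\rho}{\sqrt s}\|\mathbf f_{S^c}\|_1\quad\text{for all }\mathbf f\in\mathbb R^N\text{ with }A\mathbf f=0\text{ and all }|S|\le s.\tag{2}$$

Up to a constant factor in $s$, this is necessary and sufficient for the scalar estimate $\|\mathbf x-\hat{\mathbf x}\|_2\le C\sigma_s(\mathbf x)/\sqrt s$ (cf. [9], [11]).

The answer involves two classical constants (cf. [7]). The *cotype 2 constant* $C_2(X)$ is the least $C$ with
$$\Big(\sum_j\|x_j\|^2\Big)^{1/2}\le C\,\mathbb E\Big\|\sum_jg_jx_j\Big\|$$
for all finite families, where the $g_j$ are independent standard Gaussians. The *Gordon–Lewis constant* $\mathrm{gl}(X)$ is the least $C$ with $\gamma_1(u)\le C\pi_1(u)$ for all $s$ and all operators $u:X\to\ell_2^s$. Here $\pi_q$ is the $q$-summing norm and $\gamma_1$ is the norm of factorization through $L_1$. The space has cotype 2, or the Gordon–Lewis property, when the corresponding constant is finite.

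Our main result is the following.

**Theorem 1.3** *For a Banach space $X$ the following conditions are equivalent:*

*(a) There is $\rho>0$ such that, for every $s$ and every $A$ with $\mathrm{NSP}(s,\rho)$, all $s$-sparse vectors in $X^N$ are recovered.*

*(b) There are $\rho,C>0$ such that, for every $s$ and every $A$ with $\mathrm{NSP}(s,\rho)$, the equality $A\mathbf x=A\mathbf x'$ implies $\|\mathbf x-\mathbf x'\|_1\le C(\sigma_s(\mathbf x)+\sigma_s(\mathbf x'))$.*

*(c) $X$ has cotype 2 and the Gordon–Lewis property.*

*When they hold, the supremum $\rho(X)$ of the admissible numbers in (a) satisfies*

$$\frac1{M\,\mathrm{gl}(X)}\le\rho(X)\le\min\Big\{\frac1{\mathrm{gl}(X)},\frac2{C_2(X)}\Big\},\tag{3}$$

*where $M$ depends only on $C_2(X)$. If $A$ has $\mathrm{NSP}(s,\rho)$ with $\rho<\rho(X)$, then for every $\mathbf x$ each minimizer $\hat{\mathbf x}$ satisfies*

$$\|\mathbf x-\hat{\mathbf x}\|_1+\sqrt s\,\|\mathbf x-\hat{\mathbf x}\|_2\le C\sigma_s(\mathbf x),\tag{4}$$

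*with $C$ depending only on $\rho/\rho(X)$. When (c) fails, the matrices violating (a) and (b) can be chosen with $m\le C(\rho)\,s\log(eN/s)$.*

Condition (b) is necessary for any decoder with error $O(\sigma_s(\mathbf x))$, so the obstruction is not peculiar to (1). In finite dimensions the content is (3), which does not involve $r$. Condition (c) holds for subspaces of Banach lattices of cotype 2. These include $L_q$ and $W^{k,q}$ for $1\le q\le2$, and $L_2(L_1)$. It fails for $\ell_q$ with $q>2$ and for every Schatten class except the Hilbert–Schmidt class [10].

The proof gives an exact formula for $\rho(X)$. The link between the resulting inequality and (c) is classical operator ideal theory, going back to Reisner [20]. Our contribution to Theorem 1.3 is to show that this inequality governs sparse recovery.

We prove Theorem 1.3 in §2. In §3 we study the stronger restricted isometry hypothesis. It gives the same classification among Gordon–Lewis spaces, but outside them we find two new phenomena:

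- For the nuclear norm on $n\times n$ matrices, restricted isometry of order comparable to $s\min\{n,\sqrt s\}$ suffices for sparsity $s$. For worst-case matrices this order is necessary.
- For the atomic norm, restricted isometry of order $2s$ with a small absolute constant suffices in every dimension, while (2) does not.

We do not obtain an intrinsic description of all spaces for which restricted isometry suffices. Finally, §4 gives the converse of Theorem 1.2.

## 2 The Proof of Theorem 1.3

The proof has two parts. We first compute $\rho(X)$ and then compare it with the constants in (c).

Say that a finite family $(y_k)$ in $X$ *dominates* $\mathbf x=(x_1,\dots,x_s)$ if

$$\Big(\sum_j\varphi(x_j)^2\Big)^{1/2}\le\sum_k|\varphi(y_k)|\quad\text{for all }\varphi\in X^*.\tag{5}$$

Let $\mu(\mathbf x)$ be the infimum of $\sum_k\|y_k\|$ over such families. Put
$$\kappa(X)=\sup\{\|\mathbf x\|_2/\mu(\mathbf x):\ s\ge1,\ 0\ne\mathbf x\in X^s\}.$$

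If $A\mathbf z=0$, every scalar vector $\varphi(\mathbf z)=(\varphi(z_j))_j$ lies in the null space of $A$. Hence $\mathrm{NSP}(s,\rho)$ implies

$$\mu(\mathbf z_S)\le\frac\rho{\sqrt s}\|\mathbf z_{S^c}\|_1\qquad(|S|\le s).\tag{6}$$

The next lemma shows that (6) cannot be improved.

**Lemma 2.1** *Let $\mathbf x\in X^s$, $0<\rho_0<\rho$ and $b>\sqrt s\,\mu(\mathbf x)/\rho_0$. There are a matrix $A$ with $\mathrm{NSP}(s,\rho)$ and a vector $\mathbf z\in X^N$ such that*
$$A\mathbf z=0,\qquad z_j=x_j\ \ (j\le s),\qquad\sum_{j>s}\|z_j\|\le b.$$
*Moreover $m\le C(\rho_0,\rho)\,s\log(eN/s)$.*

**Proof.** After rescaling a dominating family, we have $y_1,\dots,y_n$ with $\sum\|y_k\|\le b$ and
$$\|\varphi(\mathbf x)\|_2\le\rho_0s^{-1/2}\sum_k|\varphi(y_k)|\qquad(\varphi\in X^*).$$
Choose $\varepsilon>0$ with $\rho_0+3\varepsilon\le\rho(1-3\varepsilon)$, and an integer $L\ge s/\varepsilon$. Let $\mathbf z$ consist of $\mathbf x$ followed by $n$ blocks, the $k$th containing $L$ copies of $y_k/L$. Thus $N=s+nL$.

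By the Kashin–Garnaev–Gluskin theorem [9, Chapter 10], $\mathbb R^{nL}$ has a subspace $E$ of codimension at most $C\varepsilon^{-2}s\log(eN/s)$ on which $\|\mathbf e\|_2\le\varepsilon s^{-1/2}\|\mathbf e\|_1$.

For $\mathbf f=(\mathbf f^0,\mathbf f^1)\in\mathbb R^s\times\mathbb R^{nL}$, obtain $\bar{\mathbf f}^1$ from $\mathbf f^1$ by averaging on each block. Let $F$ be the subspace defined by two requirements:

- for some $\varphi\in X^*$, we have $\mathbf f^0=\varphi(\mathbf x)$ and the block sums of $\mathbf f^1$ are the numbers $\varphi(y_k)$;
- $\mathbf f^1-\bar{\mathbf f}^1\in E$.

Take $A$ of full row rank with null space $F$. Every $\varphi(\mathbf z)$ lies in $F$, so $A\mathbf z=0$. Also $m\le s+n+\operatorname{codim}E$, which gives the stated bound when $L$ is large.

Let $\mathbf f\in F$, $\tau=\|\mathbf f^1\|_1$ and $|S|\le s$. Then
$$\|\mathbf f^0\|_2\le\rho_0\tau/\sqrt s,\qquad\|\bar{\mathbf f}^1\|_\infty\le\tau/L,\qquad\|\mathbf f^1-\bar{\mathbf f}^1\|_2\le2\varepsilon\tau/\sqrt s.$$
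Therefore $\|\mathbf f^1_S\|_2\le3\varepsilon\tau/\sqrt s$. It follows that $\|\mathbf f_S\|_2\le(\rho_0+3\varepsilon)\tau/\sqrt s$ and $\|\mathbf f_{S^c}\|_1\ge(1-3\varepsilon)\tau$. This proves (2). ■

We also use a standard splitting device. Replace each nonzero $x_j$ by $n_j$ copies of $x_j/\sqrt{n_j}$. This preserves the left side of (5), and hence both $\mu(\mathbf x)$ and the law of $\sum g_jx_j$. If the $n_j$ are nearly proportional to $\|x_j\|^2$, the new family $\mathbf x'$ of length $s'$ has $\|\mathbf x'\|_1/\sqrt{s'}$ arbitrarily close to $\|\mathbf x\|_2$. Consequently

$$\kappa(X)=\sup_{s,\ 0\ne\mathbf x\in X^s}\frac{\|\mathbf x\|_1}{\sqrt s\,\mu(\mathbf x)}.\tag{7}$$

**Theorem 2.1** *Each of (a) and (b) is equivalent to $\kappa(X)<\infty$. In that case $\rho(X)=1/\kappa(X)$ and (4) holds.*

**Proof.** Suppose that $A$ has $\mathrm{NSP}(s,\rho)$ and $\theta=\rho\kappa(X)<1$. By (6), if $A\mathbf z=0$ and $|S|\le s$, then

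$$\|\mathbf z_S\|_1\le\sqrt s\,\|\mathbf z_S\|_2\le\theta\|\mathbf z_{S^c}\|_1.\tag{8}$$

Theorem 1.1 gives (a).

For (4), let $\mathbf z=\hat{\mathbf x}-\mathbf x$ and let $S$ index the $s$ largest rows of $\mathbf x$. Minimality gives $\|\mathbf z_{S^c}\|_1\le\|\mathbf z_S\|_1+2\sigma_s(\mathbf x)$, so
$$\|\mathbf z\|_1\le\frac{2(1+\theta)}{1-\theta}\sigma_s(\mathbf x).$$
Applying (8) to the $s$ largest rows of $\mathbf z$ gives $\sqrt s\|\mathbf z\|_2\le(1+\theta)\|\mathbf z\|_1$. This proves (4).

For (b), apply (8) to $\mathbf z=\mathbf x-\mathbf x'$ on the $s$ largest rows of $\mathbf x$ and on those of $\mathbf x'$. We get $\|\mathbf z\|_1\le2\theta\|\mathbf z\|_1+\sigma_s(\mathbf x)+\sigma_s(\mathbf x')$, which suffices when $\theta<1/2$.

Conversely, suppose $\rho\kappa(X)>D\ge1$. By (7) and Lemma 2.1, there are $A$ with $\mathrm{NSP}(s,\rho)$ and $\mathbf z$ with $A\mathbf z=0$ and $\|\mathbf z_S\|_1>D\|\mathbf z_{S^c}\|_1$, where $|S|=s$. Thus $\rho$ is not admissible in (a). The pair $\mathbf z_S,-\mathbf z_{S^c}$ violates (b) with constant $D$. ■

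When $\kappa(X)=\infty$ we may take $\rho_0=\rho/2$ in this argument. That gives the bound on $m$ in Theorem 1.3.

For the second part, associate with $\mathbf x\in X^s$ the operator $v:\ell_2^s\to X$ given by $ve_j=x_j$. Call a finite family $(\varphi_i)$ in $X^*$ *admissible* if $\sum_i|\varphi_i(y)|\le\|y\|$ for all $y$. By definition, $\pi_1(v^*)$ is the supremum of $\sum_i\|\varphi_i(\mathbf x)\|_2$ over admissible families.

**Lemma 2.2** *We have $\mu(\mathbf x)=\pi_1(v^*)$.*

**Proof.** Summing (5) over an admissible family gives $\pi_1(v^*)\le\mu(\mathbf x)$.

If $X$ is finite dimensional, Pietsch's domination theorem [7] gives a probability measure $\nu$ on its unit ball with
$$\|\varphi(\mathbf x)\|_2\le\pi_1(v^*)\int|\varphi(y)|\,d\nu(y).$$
A sufficiently fine discretization of $\nu$ changes the right side by at most $\varepsilon\|\varphi\|$. Adding $O(\varepsilon)$ multiples of a fixed basis to the family absorbs this error. Hence equality holds in finite dimensions.

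In general, let $0<a<\mu(\mathbf x)$. Each finite dimensional subspace $Y$ containing the $x_j$ then has an admissible family in $Y^*$ with $\sum_i\|\varphi_i(\mathbf x)\|_2>a$. Fix unit vectors $h_1,\dots,h_L\in\mathbb R^s$ such that every $w\in\mathbb R^s$ satisfies $\langle w,h_l\rangle\ge(1-\varepsilon)\|w\|_2$ for some $l$.

Assign each $\varphi_i$ to such an $l$ for $w=\varphi_i(\mathbf x)$, and add the functionals in each class. This gives an admissible family $\psi_1,\dots,\psi_L$ on $Y$ with
$$\sum_l\langle\psi_l(\mathbf x),h_l\rangle\ge(1-\varepsilon)a.$$
Since $L$ is independent of $Y$, Tychonoff's theorem gives a pointwise cluster point as $Y$ increases. It is an admissible family on $X$, so $\pi_1(v^*)\ge(1-\varepsilon)a$. ■

We now finish the proof of Theorem 1.3. We use three standard facts from [7], for $u:X\to\ell_2^s$ and $v:\ell_2^s\to X$:

1. $\gamma_1(u)=\sup\{|\operatorname{tr}(uv)|:\pi_1(v^*)\le1\}$.
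2. $|\operatorname{tr}(uv)|\le\pi_2(u)\pi_2(v)$, and $\pi_2(u)\le\pi_1(u)$.
3. (Maurey) If $X$ has cotype 2, then $\pi_1(u)\le M\pi_2(u)$, with $M$ depending only on $C_2(X)$.

Assume (c). Given $\mathbf x$, choose $\psi_j\in X^*$ with $\sum\|\psi_j\|^2=1$ and $\sum\psi_j(x_j)=\|\mathbf x\|_2$. The operator $u=(\psi_1,\dots,\psi_s)$ has $\pi_2(u)\le1$. Thus
$$\|\mathbf x\|_2=\operatorname{tr}(uv)\le\gamma_1(u)\mu(\mathbf x)\le M\,\mathrm{gl}(X)\,\mu(\mathbf x),$$
and $\kappa(X)\le M\,\mathrm{gl}(X)$.

Assume now that $\kappa(X)<\infty$. For an admissible family,
$$\sum_i\|\varphi_i(\mathbf x)\|_2=\sqrt{\pi/2}\;\mathbb E\sum_i\Big|\varphi_i\Big(\sum_jg_jx_j\Big)\Big|\le\sqrt{\pi/2}\;\mathbb E\Big\|\sum_jg_jx_j\Big\|.$$
Hence $C_2(X)\le\sqrt{\pi/2}\,\kappa(X)$.

If $\sum_i\langle h_i,w\rangle^2\le\|w\|_2^2$ for all $w$, every family dominating $\mathbf x$ also dominates $(vh_i)_i$. Therefore $\pi_2(v)\le\kappa(X)\pi_1(v^*)$. Facts 1 and 2 give $\mathrm{gl}(X)\le\kappa(X)$. With Theorem 2.1, this proves the equivalence and (3). ■

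## 3 Exact Recovery under a Restricted Isometry Condition

Let $\delta_k(A)$ be the least $\delta$ such that $\big|\|A\mathbf f\|_2^2-\|\mathbf f\|_2^2\big|\le\delta\|\mathbf f\|_2^2$ for all $k$-sparse $\mathbf f\in\mathbb R^N$. Normalized Gaussian matrices and random samples of bounded orthonormal systems have small $\delta_{2k}$ with high probability once $m$ exceeds $k$ by logarithmic factors [9]. The sufficient conditions below therefore give sampling rates for these matrices. It is known that restricted isometry constrains the null space more than the null space property does [5].

For $\mathbf u\in\mathbb C^N$ put
$$B(\mathbf u)=s^{-1/2}\max_{|T|\le s}\|\mathbf u_T\|_2,\qquad J(\mathbf u)=B(\mathbf u)+\|\mathbf u\|_1/s.$$

**Lemma 3.1** *Let $\delta_{2s}(A)\le\delta<1/2$ and $G=I-A^TA$. Then $B(G\mathbf u)\le\delta J(\mathbf u)$, and $A$ has $\mathrm{NSP}(s,\delta/(1-2\delta))$.*

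**Proof.** Split $\mathbf u$ into blocks $T_1,T_2,\dots$ of size $s$ by decreasing magnitude. For $|T|\le s$,
$$\|(G\mathbf u)_T\|_2\le\delta\sum_i\|\mathbf u_{T_i}\|_2\le\delta\big(\sqrt sB(\mathbf u)+\|\mathbf u\|_1/\sqrt s\big).$$
If $A\mathbf f=0$, then $G\mathbf f=\mathbf f$. Hence
$$(1-\delta)\|\mathbf f_S\|_2\le\delta\|\mathbf f\|_1/\sqrt s\le\delta\|\mathbf f_S\|_2+\delta\|\mathbf f_{S^c}\|_1/\sqrt s.\qquad■$$

The matrices of Lemma 2.1 need not be restricted isometries, so lower bounds require another construction.

**Lemma 3.2** *Let $w$ be a random vector in $\{-1,1\}^d$ with $\mathbb Eww^T=I$ and $\mathbb E\langle w,h\rangle^4\le9\|h\|_2^4$ for all $h$. Let $V:\mathbb R^d\to X$ be a nonzero linear map, let $(h_j)$ be an orthonormal basis of $\mathbb R^d$, and put*
$$\Gamma=\frac{\sum_j\|Vh_j\|}{\sqrt d\;\mathbb E\|Vw\|}.$$
*For every $k\ge1$ and $0<\delta<1$ there is a matrix with $\delta_{2k}(A)\le\delta$ that fails to recover some vector of sparsity at most*
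$$d+C(\delta)(k+d\log2d)/\Gamma^2.$$

**Proof.** Put $\eta=\delta/5$ and $R=9/\eta$. Take $q=\lceil C_0(k+d\log2d)\rceil$ independent copies $w_i$ of $w$, with $C_0=C_0(\delta)$ large. With positive probability, all unit vectors $h$ satisfy

$$\Big|\frac1q\sum_i\langle w_i,h\rangle^2-1\Big|\le\eta,\qquad\frac1q\sum_i\min\{\langle w_i,h\rangle^2,R\}\ge1-2\eta,\tag{9}$$

and in addition $\sum_i\|Vw_i\|\le4q\,\mathbb E\|Vw\|$.

Indeed, each of these three assertions has probability at least $3/4$. The first follows from the matrix Bernstein inequality [9, Chapter 8], and the last from Markov's inequality. In the second, each summand has expectation at least $1-9/R=1-\eta$. Since $\min\{t^2,R\}$ is $2\sqrt R$-Lipschitz, symmetrization and contraction [15] bound the expected uniform deviation by $8\sqrt{Rd/q}$.

Fix such a sample. Since $2kR\le\eta q$, (9) implies

$$\frac1q\sum_{i\in T}\langle w_i,h\rangle^2\le4\eta\|h\|_2^2\qquad(|T|\le2k).\tag{10}$$

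Let $L$ be the least integer exceeding $16q/(\eta d\Gamma^2)$. List $L$ copies of each $\sqrt{\eta/L}\,h_j$, followed by the vectors $w_i/\sqrt q$. Call this list $c_1,\dots,c_N$, and set $F=\{(\langle c_i,h\rangle)_i:h\in\mathbb R^d\}$.

The element $\mathbf f\in F$ given by $h$ has $\|\mathbf f\|_2^2\ge\|h\|_2^2$. By (10), it has $\|\mathbf f_T\|_2^2\le5\eta\|h\|_2^2$ for $|T|\le2k$. Thus the projection of a $2k$-sparse unit vector onto $F$ has squared norm at most $\delta$. If the rows of $A$ form an orthonormal basis of $F^\perp$, then $\delta_{2k}(A)\le\delta$.

The vector $\mathbf z=(Vc_i)_i$ satisfies $A\mathbf z=0$. For the set $S$ of the first $Ld$ indices,
$$\|\mathbf z_S\|_1=\sqrt{\eta Ld}\;\Gamma\,\mathbb E\|Vw\|>4\sqrt q\;\mathbb E\|Vw\|\ge\|\mathbf z_{S^c}\|_1.$$
Theorem 1.1 finishes the proof. ■

**Theorem 3.1** *Suppose that for some $\delta>0$ and all $s$, the condition $\delta_{2s}(A)\le\delta$ implies recovery of all $s$-sparse vectors in $X^N$. Then $X$ has cotype 2. The converse holds if $X$ has the Gordon–Lewis property, in particular if $X$ is a Banach lattice.*

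**Proof.** The converse follows from Theorem 1.3 and Lemma 3.1.

If $X$ does not have cotype 2, the splitting device gives families $\mathbf x\in X^d$ with $\|\mathbf x\|_1/(\sqrt d\,\mathbb E\|\sum g_jx_j\|)$ arbitrarily large. Apply Lemma 3.2 with independent signs $w_j$, $h_j=e_j$ and $Ve_j=x_j$. Since $\mathbb E\|Vw\|\le\sqrt{\pi/2}\,\mathbb E\|\sum g_jx_j\|$, we can arrange $\Gamma^2>2C(\delta)$. For large $k$, recovery then fails at sparsity at most $k$. ■

The nuclear norms $\|\cdot\|_*$ have uniformly bounded cotype 2 constants but unbounded Gordon–Lewis constants. We determine the resulting loss.

**Theorem 3.2** *Let $X=\mathbb R^{n\times n}$ with the nuclear norm.*

*(i) If $\delta_{2k}(A)\le1/4$ and $s\min\{n,\sqrt s\}\le k$, all $s$-sparse vectors are recovered.*

*(ii) For each $0<\delta<1$ there is $C$ such that, whenever $s\min\{n,\sqrt s\}\ge Ck$, some matrix with $\delta_{2k}(A)\le\delta$ fails to recover an $s$-sparse vector.*

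In particular, $s^{3/2}$ random samples, up to logarithmic factors, suffice for every $n$. Part (i) rests on a comparison inequality with exponent four.

**Lemma 3.3** *For the nuclear norm,*
$$\Big(\sum_j\|x_j\|_*^4\Big)^{1/4}\le\mu(\mathbf x)\qquad\text{and}\qquad\Big(\sum_j\|x_j\|_*^2\Big)^{1/2}\le\sqrt n\,\mu(\mathbf x).$$

**Proof.** Let $(y_k)$ dominate $\mathbf x$ and put $\tau=\sum\|y_k\|_*$. Every linear contraction $W$ from $X$ to a Euclidean space satisfies

$$\sum_j\|Wx_j\|_2^2\le\tau^2.\tag{11}$$

This is the averaging argument of [14]: take $\varphi=\langle g,W\,\cdot\,\rangle$ in (5), average over a standard Gaussian vector $g$, and use Jensen's inequality on the left. Taking for $W$ the identity into the Frobenius norm proves the second assertion.

For the first we adapt $W$ to the family by a two-sided change of density, a device familiar from noncommutative Grothendieck inequalities. Set
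$$D=\sum_k(y_ky_k^T)^{1/2},\qquad E=\sum_k(y_k^Ty_k)^{1/2}.$$
Both have trace $\tau$. By adding a small multiple of the identity to the family, we may assume that both are invertible.

Apply (5) to $\varphi(y)=a^Tyb$. The singular value decompositions of the $y_k$ and the Cauchy–Schwarz inequality give
$$\Big(\sum_j(a^Tx_jb)^2\Big)^{1/2}\le\sum_k|a^Ty_kb|\le(a^TDa)^{1/2}(b^TEb)^{1/2}.$$
Put $w_j=D^{-1/2}x_jE^{-1/2}$ and $Wy=(\langle w_j,y\rangle)_j$. The last display says that $\|W(ab^T)\|_2\le\|a\|_2\|b\|_2$. Thus $W$ is a contraction on $X$.

Hölder's inequality for Schatten norms, with exponents $4,2,4$, gives
$$\|x_j\|_*^2\le\tau\,\|D^{-1/4}x_jE^{-1/4}\|_F^2=\tau\langle w_j,x_j\rangle\le\tau\|Wx_j\|_2.$$
Squaring, summing and using (11), we obtain $\sum_j\|x_j\|_*^4\le\tau^4$. ■

**Proof of Theorem 3.2.** In (i), $A$ has $\mathrm{NSP}(k,1/2)$ and $s\le k$. If $A\mathbf z=0$ and $|S|\le s$, then Lemma 3.3 and (6) yield
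$$\|\mathbf z_S\|_1\le\min\{s^{3/4},\sqrt{sn}\}\,\mu(\mathbf z_S)\le\tfrac12\|\mathbf z_{S^c}\|_1.$$

For (ii), work in an $l\times l$ corner, where $l=\min\{n,\lfloor k^{1/3}\rfloor\}$. In Lemma 3.2 take $d=l^2$, let $V$ be the inclusion, and let $w=ab^T$ for independent uniform sign vectors $a,b$. The moment conditions hold, and $\|w\|_*=l$.

Let $\Pi$ be the cyclic shift on $\mathbb R^l$. Let $(c_j)$ be the orthonormal cosine basis, whose entries are at most $\sqrt{2/l}$ in magnitude. The matrices $\Pi^i\operatorname{diag}(c_j)$ form an orthonormal basis, and each has nuclear norm $\|c_j\|_1\ge\sqrt{l/2}$. Hence $\Gamma^2\ge l/2$.

Since $d\log2d\le3k$, recovery fails at sparsity at most $C'(\delta)k/l$. This is at most $s$ when $C$ is large enough. ■

Our second example is the atomic norm used in line spectral estimation [3]. On $\mathbb C^r$, viewed as a real space, it is
$$\|x\|_{\mathcal A}=\inf\Big\{\sum_\nu|c_\nu|:\ x=\sum_\nu c_\nu a(t_\nu)\Big\},\qquad a(t)=(e^{ilt})_{l=0}^{r-1}.$$
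By duality, it equals the supremum of $|\sum_lx_lP_l|$ over polynomials $P=\sum_{l<r}P_le^{ilt}$ with $\|P\|_\infty\le1$.

**Theorem 3.3** *Let $X=(\mathbb C^r,\|\cdot\|_{\mathcal A})$.*

*(i) For every $r$ and $s$, if $\delta_{2s}(A)\le1/600$, all $s$-sparse vectors are recovered.*

*(ii) For every $\rho>0$ and all large $k$, there are $r$ and a matrix with $\mathrm{NSP}(k,\rho)$ that fails to recover some vector of sparsity at most $C\sqrt k/\rho$, where $C$ is absolute.*

The proof of (i) uses analytic cut-off functions of the kind developed by Bourgain [4] and by Kisliakov and Xu [12]. The use of Paley's inequality in (ii) follows Pełczyński [19].

**Proof.** Integrals are over the circle with normalized measure, and $\tilde g$ denotes the conjugate function of $g$. Let $Q=L_1/H_0^1$, whose dual is $H^\infty$ under the pairing $\int uf$. Put $\delta=1/600$. We first show that

$$\|\mathbf z_S\|_1\le\tfrac29\|\mathbf z\|_1\qquad\text{if }\mathbf z\in Q^N,\ A\mathbf z=0,\ |S|\le s.\tag{12}$$

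Choose representatives $f_j\in L_1$ of the $z_j$ so that $\Psi=\varepsilon+\sum|f_j|$ has integral at most $\|\mathbf z\|_1+2\varepsilon$. For $\mathbf u\in(H^\infty)^N$ write $\langle\mathbf u,\mathbf z\rangle=\sum\int u_jf_j$. Let $\Lambda$ be the least constant such that
$$|\langle\mathbf u,\mathbf z\rangle|\le\Lambda\int J(\mathbf u)\Psi$$
for all such $\mathbf u$, where $J$ is applied pointwise. Clearly $\Lambda\le s$.

Fix $\mathbf u$ and put $\xi=G\mathbf u$. Since $A\mathbf z=0$, we have $\langle\mathbf u,\mathbf z\rangle=\langle\xi,\mathbf z\rangle$. We may assume $\xi\ne0$, so that $B(\xi)>0$ almost everywhere. By Lemma 3.1,
$$K:=\int B(\xi)\Psi\le\delta\int J(\mathbf u)\Psi.$$

Set $g_0=(B(\xi)\Psi)^{1/2}$, $g_{n+1}=|\tilde g_n|$ and $g=\sum_{n\ge0}2^{-n}g_n$. Conjugation is a contraction on $L_2$, so
$$g\ge g_0,\qquad\int g^2\le4K,\qquad|\tilde g|\le2g.$$
Put $\beta=g^2/\Psi\ge B(\xi)$ and $\alpha_j=(|\xi_j|/\beta)\mathbf 1_{\{|\xi_j|>\beta\}}$. At each point, fewer than $s$ entries of $\xi$ exceed $B(\xi)$ in modulus. Hence
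$$\sum_j\alpha_j^2\le s,\qquad|\xi_j|\le(1+\alpha_j)\beta.$$

Define the analytic functions
$$\Theta=g+i\tilde g,\qquad\Phi_j=\alpha_jg+i\,\widetilde{\alpha_jg},\qquad\psi_j=\frac{\Phi_j}{\Theta+\Phi_j}.$$
On the circle, $|\Theta|\le3g$ and $|\Theta+\Phi_j|\ge(1+\alpha_j)g$. Therefore

$$|1-\psi_j|\le\frac3{1+\alpha_j},\qquad|\psi_j|\le\min\Big\{4,\frac{|\Phi_j|}{(1+\alpha_j)g}\Big\}.\tag{13}$$

The denominator has positive real part in the disc, so it is outer. Thus $\psi_j$ is in the Smirnov class, and (13) shows that $\psi_j\in H^\infty$.

Split $\xi=\xi'+\xi''$, where $\xi_j''=\psi_j^2\xi_j$. By (13), $|\xi_j'|\le15\beta$, and so
$$|\langle\xi',\mathbf z\rangle|\le15\int g^2\le60K.$$
Also $B(\xi'')\le16B(\xi)$ and $|\xi_j''|\Psi\le|\Phi_j|^2$. Hence
$$\int\|\xi''\|_1\Psi\le2\sum_j\int\alpha_j^2g^2\le8sK,\qquad\int J(\xi'')\Psi\le24K.$$
We conclude that $\Lambda\le60\delta+24\delta\Lambda$, which gives $\Lambda<1/9$.

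Now let $u_j$ be a norming functional of $z_j$ for $j\in S$, and $u_j=0$ otherwise. Then $J(\mathbf u)\le2$. Letting $\varepsilon\to0$ proves (12).

To pass to $X$, let $d=r-1\ge1$; the case $r=1$ is Euclidean. For $x\in X$ define $x',x''\in Q$ by their action on $H^\infty$:
$$x'(u)=\sum_{l=0}^d\Big(1-\frac ld\Big)\hat u(l)\,x_l,\qquad x''(u)=\sum_{l=0}^d\Big(1-\frac ld\Big)\hat u(l)\,x_{d-l}.$$
Fejér means are contractions, and reversing the coefficients of a polynomial preserves its supremum norm. Thus $\|x'\|,\|x''\|\le\|x\|_{\mathcal A}$. If $P^\sharp$ is the reversal of $P$, then $\sum x_lP_l=x'(P)+x''(P^\sharp)$. Consequently
$$\|x\|_{\mathcal A}\le\|x'\|+\|x''\|\le2\|x\|_{\mathcal A}.$$
Applying (12) to both images of a null vector $\mathbf z\in X^N$ gives $\|\mathbf z_S\|_1\le\frac49\|\mathbf z\|_1$. This proves (i).

For (ii), let $n\le k$ and $r>2^n$. Let $\mathbf x\in X^k$ consist of the unit vectors $e_2,e_4,\dots,e_{2^n}$ followed by zeros. Every real functional has the form $\varphi(x)=\operatorname{Re}\sum x_lP_l$. Paley's inequality $(\sum_j|P_{2^j}|^2)^{1/2}\le C_1\int|P|$ gives
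$$\|\varphi(\mathbf x)\|_2\le C_1\int\big(|\varphi(a(t))|+|\varphi(ia(t))|\big).$$
By Lemma 2.2, $\mu(\mathbf x)\le2C_1$, whereas $\|\mathbf x\|_1=n$. Lemma 2.1 with $\rho_0=\rho/2$ gives failure as soon as $n>4C_1\sqrt k/\rho$. ■

The counterexamples above use specially constructed matrices. Cotype 2 alone is also insufficient for uniform recovery with Gaussian matrices.

**Theorem 3.4** *For $1<q<2$ there is a uniformly convex space $X$ of cotype 2 with the following property. If $A$ is standard Gaussian, $N\ge3m$ and $Cm^{3/2-1/q}\le s\le m$, then with probability at least $1-Ce^{-cm}$ some $s$-sparse vector in $X^N$ is not recovered. Here $c,C>0$ are absolute.*

**Proof.** Let $X$ be the $\ell_q$-sum of all quotients of the spaces $\ell_q^n$. As a quotient of an $\ell_q$ space, it has modulus of convexity of power type 2, and hence cotype 2 [17].

Take disjoint sets $S,T$ of sizes $s$ and $2m$. With the stated probability, the columns of $A_S$ are linearly independent and have norms at most $2\sqrt m$, and $\|A_T^Th\|_1\ge cm\|h\|_2$ for all $h$ [18].

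Work in $\ell_q^T/R$, where $R=\{A_T^Th:A_S^Th=0\}$. Choose $h_j$ with $A_S^Th_j=e_j$. Put $z_j=-[A_T^Th_j]$ on $S$, $z_j=[e_j]$ on $T$, and $z_j=0$ elsewhere. For every $h$,
$$h^TA\mathbf z=\Big[A_T^T\Big(h-\sum_{j\in S}(A^Th)_jh_j\Big)\Big]=0.$$
Any $h$ with $A_S^Th=e_j$ has $\|h\|_2\ge1/(2\sqrt m)$. Thus $\|z_j\|\ge c'm^{1/q-1/2}$ on $S$, while $\|\mathbf z_{S^c}\|_1\le2m$. Theorem 1.1 applies. ■

## 4 The Converse of Theorem 1.2

Theorem 1.3 allows a margin in the scalar hypothesis. Without a margin, the averaging method of [14] accounts for every row norm that works. The separation argument below is the classical one behind the Lindenstrauss–Pełczyński description of subspaces of $L_p$ [16].

**Theorem 4.1** *Let $X$ be a finite dimensional normed space and $0<p\le1$. If $X$ embeds isometrically in $L_p$, then Theorem 1.2 holds for $X$. Otherwise there is $t=t(X,p)$ such that, for every $s$, some matrix recovers all scalar $s$-sparse vectors by (1) but fails on a $t$-sparse vector in $X^N$.*

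**Proof.** The space $X=(\mathbb R^r,\|\cdot\|)$ embeds isometrically in $L_p$ exactly when

$$\|x\|^p=\int_{\mathbb S^{r-1}}|\langle\varphi,x\rangle|^p\,d\nu(\varphi)\tag{14}$$

for a finite positive measure $\nu$ [13]. In that case, integrating the scalar null space inequality proves the criterion in Theorem 1.1. The reverse implication follows by restricting to a line in $X$.

The functions on the right of (14) form a convex cone in $C(\mathbb S^{r-1})$. It is closed, because the mass of $\nu$ is a fixed multiple of the mean of the function. If $\|\cdot\|^p$ lies outside the cone, there is a signed measure $\lambda$ with
$$\int\|x\|^p\,d\lambda<0,\qquad\int|\langle\varphi,x\rangle|^p\,d\lambda\ge0\quad\text{for all }\varphi.$$
Adding a small multiple of the uniform measure makes the second inequality strict, uniformly over unit $\varphi$. By equicontinuity, we may then take $\lambda$ finitely supported. Absorbing its weights into the vectors gives $x_1,\dots,x_t$, $y_1,\dots,y_n$ and $\theta<1$ with
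$$\sum_j\|x_j\|^p>\sum_k\|y_k\|^p,\qquad\sum_j|\varphi(x_j)|^p\le\theta\sum_k|\varphi(y_k)|^p\quad(\varphi\in X^*).$$

Let $\mathbf z$ consist of the $x_j$ followed by $L$ copies of each $L^{-1/p}y_k$. Take $A$ with null space $\{\varphi(\mathbf z):\varphi\in X^*\}$. Recovery fails on the first $t$ indices.

For a nonzero scalar null vector $\mathbf f=\varphi(\mathbf z)$, put $\tau=\sum_k|\varphi(y_k)|^p>0$. If $|S|\le s$ and $L>2s/(1-\theta)$, then
$$\|\mathbf f_S\|_p^p\le(\theta+s/L)\tau<(1-s/L)\tau\le\|\mathbf f_{S^c}\|_p^p.\qquad■$$

By the solution of Schoenberg's problem (cf. [13, Chapter 6]), it follows that Theorem 1.2 holds for the row norm $\ell_q^r$, $1\le q\le\infty$, exactly when $q\le2$ or $r\le2$.
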